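# A SHORT PROOF OF THE UNCONSTRAINED VARIATIONAL PRINCIPLE FOR SELF-ADJOINT EIGENPROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

The least eigenvalue of a positive definite self-adjoint operator with compact resolvent is classically found by minimizing its quadratic form on the unit sphere. Auchmuty, 1989 replaced this constraint, for matrices, by a non-quadratic term in the functional. Auchmuty, 2001 did the same for elliptic operators. Its main result, theorem 1.4.1, determines the critical points, critical values and minimizers of

$$\tfrac12 a(u)+\tfrac1p\|u\|^p-\tfrac\mu2\|u\|^2,\qquad 2<p<\infty,$$

where $a$ is a positive definite quadratic form whose domain is compactly imbedded in a Hilbert space. Three-part theorem numbers below always refer to that paper.

The original proof constructs the forms as closures of convex functionals. It then obtains a minimizer by weak compactness and identifies it by comparing critical values, with the least eigenvalue taken as given. Han, 2012 and Kim, 2016 likewise prove existence first and then compare critical values, for related functionals of tensors and matrices. Auchmuty and Rivas, 2015 develop such principles, and their Morse theory, for pairs of bilinear forms, including indefinite weights. That paper is cited here for its results; its proofs have not been compared with ours.

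Here the theorem is read off from one inequality, (3.2) below, which contains a free parameter $\lambda$. Taking $\lambda=0$ gives coercivity, and taking $\lambda$ to be an eigenvalue gives the critical values. One further choice gives the minimum and all the minimizers at once. The existence of the least eigenvalue is proved, using the parallelogram law. No subdifferentials, weak compactness or spectral theorem are needed. The same lines cover compact symmetric weights of either sign, which previously had a separate proof. The Morse indices then follow without eigenfunction expansions or Fredholm theory.

The ingredients are known, and what is offered is their arrangement into a shorter proof. Shifting a quadratic form by a multiplier, so that the remainder is convex in the squared norm, is familiar from canonical duality (Gao, 2000) and from the finite-dimensional $p$-regularized subproblem (Hsia, Sheu and Yuan, 2014; Zeng and Pong, 2021). The Cauchy sequence argument in lemma 2.1 is classical; compare Courant and Hilbert, 1937, chapter VII. The splitting in lemma 4.3 is of the kind studied by Hestenes, 1951.

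One point in the original statement needs correction. It concerns a sum $L+M$ of two operators, and places the eigenfunctions in the domain of $L$. This can fail under the stated hypotheses, as section 5 shows. We therefore take eigenfunctions in the weak sense. Our theorem implies the original one whenever the latter is true, and in particular when $M$ is bounded.

Sections 2 and 3 contain the whole proof of the main theorem. Section 4 treats higher eigenvalues and Morse indices, and section 5 treats differential operators.

## 2 QUADRATIC FORMS AND THE LEAST EIGENVALUE

The following conditions are in force throughout.

**(A1):** $V$ is a real Hilbert space with inner product $a$.

**(A2):** $b$ is a symmetric bilinear form on $V$, with $b(u,h)=(Bu)(h)$ for a compact linear operator $B:V\to V^*$.

Write $a(u)=a(u,u)$, and similarly for other forms. Every bounded sequence has a subsequence along which $Bu_n$ converges, and along which therefore

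$$b(u_n-u_m)\to0\quad\text{as } n,m\to\infty. \tag{2.1}$$

For real $\lambda$ put

$$Q_\lambda=a-\lambda b,\qquad N_\lambda=\{u: Q_\lambda(u,h)=0\text{ for all }h\in V\},\qquad E_\lambda=\{e\in N_\lambda: b(e)=1\}.$$

The nonzero elements of $N_\lambda$ are the *eigenvectors* for the *eigenvalue* $\lambda$, and $m(\lambda)=\dim N_\lambda$ is its *multiplicity*. An eigenvector obeys $\lambda b(u)=a(u)>0$, so it can be scaled into $E_\lambda$ when $\lambda>0$. Define

$$\lambda_1=\inf\{a(u): b(u)=1\}\in(0,\infty]. \tag{2.2}$$

This is positive because $b$ is bounded, and it is finite exactly when $b(u)>0$ for some $u$. By scaling, $Q_\lambda(u)\ge0$ for all $u$ and all real $\lambda$ with $0\le\lambda\le\lambda_1$.

**Lemma 2.1** *If $\lambda_1$ is finite, then it is the least positive eigenvalue, and $Q_{\lambda_1}(u)=0$ if and only if $u\in N_{\lambda_1}$.*

PROOF: Let $Q=Q_{\lambda_1}\ge0$. If $Q(u)=0$, then $0\le Q(u+th)=2tQ(u,h)+t^2Q(h)$ for all $t$ and $h$, so $u\in N_{\lambda_1}$. The converse is immediate.

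Choose $u_n$ with $b(u_n)=1$ and $a(u_n)\to\lambda_1$, so that $Q(u_n)\to0$. Pass to a subsequence obeying (2.1). The parallelogram law for $Q$ gives

$$a(u_n-u_m)\le 2Q(u_n)+2Q(u_m)+\lambda_1b(u_n-u_m)\to0 .$$

The limit $e$ of this Cauchy sequence has $b(e)=1$ and $Q(e)=0$, so it lies in $E_{\lambda_1}$. Finally, if $e'\in E_\lambda$ then $\lambda=a(e')\ge\lambda_1$. □

The setting of Auchmuty, 2001 is a special case. There $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and the hypotheses are as follows.

**(L1):** $L$ is self-adjoint and positive definite, with domain $D_L$.

**(L2):** $M$ is self-adjoint, $D_L\subset D_M$, and $0\le\langle Mu,u\rangle\le\gamma\langle Lu,u\rangle$ on $D_L$ for some $\gamma$.

**(L3):** The completion $H_L$ of $D_L$ in the norm $\langle Lu,u\rangle^{1/2}$ is compactly imbedded in $H$.

By (L2), $\langle(L+M)u,h\rangle$ is an inner product on $D_L$ equivalent to $\langle Lu,h\rangle$. It thus extends by continuity to an equivalent inner product $a$ on $V=H_L$. Take $b(u,h)=\langle u,h\rangle$. Then (L3) gives (A2), all eigenvalues are positive, and the eigenvectors are the weak solutions of $(L+M)u=\lambda u$.

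## 3 THE UNCONSTRAINED VARIATIONAL PRINCIPLE

Fix $\mu\ge0$ and $2<p<\infty$. Let $q=1/(p-2)$ and $C_p=1/(2pq)=\frac12-\frac1p$, and define

$$\mathcal F(u)=\tfrac12a(u)+\tfrac1p|b(u)|^{p/2}-\tfrac\mu2b(u). \tag{3.1}$$

**Theorem 3.1** *Assume (A1)–(A2). Then*

*(i) $\mathcal F$ is continuous, coercive and weakly lower semicontinuous on $V$;*

*(ii) $\mathcal F$ is Fréchet differentiable, with*

$$D\mathcal F(u)h=Q_{\Lambda(u)}(u,h),\qquad \Lambda(u)=\mu-\operatorname{sgn}(b(u))\,|b(u)|^{(p-2)/2};$$

*(iii) its critical points are exactly $0$ and the vectors $(\mu-\lambda)^qe$, where $\lambda\in(0,\mu)$ is an eigenvalue and $e\in E_\lambda$;*

*(iv) the corresponding critical values are $0$ and $-C_p(\mu-\lambda)^{pq}$;*

*(v) its infimum is $0$ if $\mu\le\lambda_1$, and is $-C_p(\mu-\lambda_1)^{pq}$ if $\mu>\lambda_1$;*

*(vi) its set of minimizers is $\{0\}$ in the first case, and is the nonempty set $(\mu-\lambda_1)^qE_{\lambda_1}$ in the second.*

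PROOF: For $\lambda\le\mu$ and $s=b(u)$,

$$\mathcal F(u)=\tfrac12Q_\lambda(u)+\left[\tfrac1p|s|^{p/2}-\tfrac12(\mu-\lambda)s\right].$$

The bracket is a strictly convex function of $s$, whose derivative vanishes at $s=(\mu-\lambda)^{2q}$. Evaluating it there gives Young's inequality in the form

$$\mathcal F(u)\ge\tfrac12Q_\lambda(u)-C_p(\mu-\lambda)^{pq},\quad\text{with equality if and only if } b(u)=(\mu-\lambda)^{2q}. \tag{3.2}$$

(i) Continuity is clear, and (3.2) with $\lambda=0$ gives coercivity. Let a net $u_i$ in $\{\mathcal F\le c\}$ converge weakly to $u$. It is bounded and $B$ is compact, so $Bu_i\to Bu$ in norm and $b(u_i)\to b(u)$. Also $a(u_i)\ge2a(u_i,u)-a(u)\to a(u)$. Hence $\mathcal F(u)\le c$.

(ii) This is the chain rule, since $|s|^{p/2}$ is $C^1$ on $\mathbb R$.

(iii) By (ii), $v$ is critical exactly when $v\in N_\lambda$ for $\lambda=\Lambda(v)$. If also $v\ne0$, then $\lambda b(v)=a(v)>0$. This excludes $b(v)\le0$, which would give $\lambda\ge\mu\ge0$. So $b(v)>0$, whence $0<\lambda<\mu$ and $b(v)=(\mu-\lambda)^{2q}$. Conversely, each listed nonzero vector lies in $N_\lambda$ and has $\Lambda(v)=\lambda$.

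(iv) At such a vector $Q_\lambda(v)=0$, and (3.2) is an equality.

(v)–(vi) Take $\lambda=\min(\mu,\lambda_1)$, so that $Q_\lambda\ge0$. By (3.2), $\mathcal F(u)\ge-C_p(\mu-\lambda)^{pq}$, with equality exactly when

$$Q_\lambda(u)=0\quad\text{and}\quad b(u)=(\mu-\lambda)^{2q}.$$

If $\mu\le\lambda_1$, these conditions say that $a(u)=b(u)=0$, that is, $u=0$. If $\mu>\lambda_1$, lemma 2.1 shows that they define the set $(\mu-\lambda_1)^qE_{\lambda_1}$ and that this set is nonempty. □

Under (L1)–(L3) we have $b(u)=\|u\|^2$ and $\Lambda(u)=\mu-\|u\|^{p-2}$. The six assertions are then those of theorem 1.4.1, with weak eigenfunctions. For $p=4$ and a general symmetric weight they give theorem 1.7.1.

Part (v) holds even when $b$ is merely bounded. The lower bound used no compactness. When $\mu>\lambda_1$, (3.2) shows that it is approached along $(\mu-\lambda_1)^qu_n$, where $u_n$ is any minimizing sequence for (2.2).

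## 4 HIGHER EIGENVALUES AND MORSE INDICES

Higher eigenvalues are reached by applying the preceding results on a subspace.

**Lemma 4.1** *Let $Y$ be spanned by finitely many eigenvectors with positive eigenvalues, and let $W$ be its $a$-orthogonal complement. Then $W=\{w: b(y,w)=0\text{ for all }y\in Y\}$. The eigenvectors of $(a,b)$ restricted to $W$ are exactly the eigenvectors of $(a,b)$ which lie in $W$, with the same eigenvalues.*

PROOF: Each spanning vector obeys $a(y,\cdot)=\kappa b(y,\cdot)$ with $\kappa>0$, which gives the first claim. Hence $Q_\lambda(w,\cdot)$ vanishes on $Y$ for all $w\in W$ and all $\lambda$. As $V=Y\oplus W$, it vanishes on $V$ if and only if it vanishes on $W$. □

The restricted forms obey (A1)–(A2). Thus lemma 2.1 and theorem 3.1 give the following result, which contains theorems 1.6.1 and 1.7.2 for weak eigenfunctions.

**Corollary 4.2** *Let $W$ be as in lemma 4.1, and suppose $b(w)>0$ for some $w\in W$. Then there is a least positive eigenvalue $\lambda'$ having an eigenvector in $W$. Parts (v) and (vi) of theorem 3.1 hold for $\mathcal F$ on $W$, with $\lambda'$ and $E_{\lambda'}\cap W$ in place of $\lambda_1$ and $E_{\lambda_1}$.*

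**Lemma 4.3** *Let $\lambda\ge0$, and let $Y_-$ be the sum of the spaces $N_\kappa$ with $0<\kappa<\lambda$. There is a splitting $V=Y_-\oplus N_\lambda\oplus W$, orthogonal for both $a$ and $b$, in which $Y_-$ and $N_\lambda$ are finite dimensional. The form $Q_\lambda$ is negative definite on $Y_-$, and $Q_\lambda\ge ca$ on $W$ for some $c>0$.*

PROOF: Eigenvectors $u,u'$ for distinct eigenvalues $\kappa,\kappa'$ are orthogonal for both forms, since $\kappa b(u,u')=a(u,u')=\kappa'b(u,u')$. On $N_\kappa$ one has $Q_\lambda=(1-\lambda/\kappa)a$. So $Q_\lambda$ is negative definite on $Y_-$, and $a\le\lambda b$ on $Y=Y_-\oplus N_\lambda$. An infinite $a$-orthonormal sequence in $Y$ would obey $2\le\lambda b(u_n-u_m)$ for $n\ne m$, contrary to (2.1). Thus $Y$ is finite dimensional.

Let $W$ be its orthogonal complement, and let $\lambda'$ be the infimum (2.2) taken over $W$. If $\lambda'\le\lambda$, lemmas 2.1 and 4.1 would give an eigenvector in $W\cap Y=\{0\}$. Hence $\lambda'>\lambda$, and we may take $c=1-\lambda/\lambda'$, with $c=1$ if $\lambda'=\infty$. □

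The *Morse index* of a critical point $v$ is the largest dimension of a subspace on which the second Gateaux derivative $D^2\mathcal F(v)$ is negative definite. The point is *nondegenerate* if $D^2\mathcal F(v):V\to V^*$ is bijective. The next result contains theorem 1.5.2, again for weak eigenfunctions.

**Theorem 4.4** *Assume (A1)–(A2), and put $n(\lambda)=\sum_{0<\kappa<\lambda}m(\kappa)$. Then*

*(i) the critical point $0$ has the finite Morse index $n(\mu)$, and is nondegenerate if and only if $\mu$ is not an eigenvalue;*

*(ii) a critical point $v=(\mu-\lambda)^qe$, with $0<\lambda<\mu$ and $e\in E_\lambda$, has the finite Morse index $n(\lambda)$, and is nondegenerate if and only if $m(\lambda)=1$.*

PROOF: In case (ii), $b$ is positive near $v$, and differentiating $D\mathcal F$ gives

$$D^2\mathcal F(v)(h,k)=Q_\lambda(h,k)+(p-2)(\mu-\lambda)\,b(e,h)\,b(e,k).$$

In case (i), $t^{-1}D\mathcal F(th)=Q_{\Lambda(th)}(h,\cdot)\to Q_\mu(h,\cdot)$ as $t\to0$. So the same formula holds with $\lambda=\mu$ and $e=0$.

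Since $e\in N_\lambda$, this form is block diagonal for the splitting in lemma 4.3. It is negative definite on $Y_-$ and coercive on $W$. On $N_\lambda$ it is nonnegative, of rank $0$ in case (i) and rank $1$ in case (ii).

Any subspace of dimension greater than $\dim Y_-$ contains a nonzero vector of $N_\lambda\oplus W$, where the form is nonnegative. So the index is $\dim Y_-=n(\lambda)$. The blocks on $Y_-$ and $W$ are bijective, by the Riesz representation theorem. Nondegeneracy therefore means that $m(\lambda)$ equals the rank of the remaining block. □

## 5 SECOND-ORDER ELLIPTIC EIGENPROBLEMS

Let $\Omega\subset\mathbb R^n$ be bounded and open, and on $V=H_0^1(\Omega)$ put

$$a(u,h)=\int_\Omega\Big(\sum_{j,k}a_{jk}D_ju\,D_kh+cuh\Big),\qquad b(u,h)=\int_\Omega\beta uh .$$

Assume the coefficients are bounded and measurable, $(a_{jk})$ is symmetric and uniformly elliptic, and $c\ge0$. Poincaré's inequality gives (A1), and Rellich's theorem gives (A2). So theorems 3.1 and 4.4 apply to the weak Dirichlet eigenproblem, whatever the sign of $\beta$. Here $\lambda_1$ is finite exactly when $\{\beta>0\}$ has positive measure, as is seen by approximating the indicator of that set in $L^2$ by test functions.

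It remains to compare weak eigenfunctions with those in $D_L$, under (L1)–(L3). By density, $a(w,h)=\langle(L+M)w,h\rangle$ for $w\in D_L$ and $h\in V$. Thus every eigenfunction in $D_L$ is a weak one.

Conversely, suppose $L+M$ maps $D_L$ onto $H$. This is so when $M$ is bounded, as $L+M$ is then self-adjoint and positive definite. Given $u\in N_\lambda$, choose $w\in D_L$ with $(L+M)w=\lambda u$. Then $a(u-w,\cdot)=0$, so $u=w\in D_L$.

This surjectivity is asserted in the original proof, but it does not follow from (L1)–(L3). The example below uses the known dependence of the domain of an inverse-square Schrödinger operator on its coupling constant; see Dereziński and Georgescu, 2021.

**Proposition 5.1** *There are operators obeying (L1)–(L3) for which $L+M$ has no eigenfunction in $D_L$, although $\mathcal F$ has nonzero minimizers for all large $\mu$.*

PROOF: Let $H=L^2(0,1)$. We use Hardy's inequality: the map $f\mapsto x^{-1}\int_0^xf$ and its adjoint $f\mapsto\int_x^1s^{-1}f(s)\,ds$ are bounded on $H$. It shows that the form $\int(u'^2+2u^2/x^2)$ is closed on $H_0^1(0,1)$. Let $L$ be the associated self-adjoint operator. Then $H_L=H_0^1(0,1)$, and (L1) and (L3) hold. Let $Mu=-3u''$ on $H^2\cap H_0^1$.

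If $u\in D_L$ and $Lu=-u''+2u/x^2=f$, variation of constants gives

$$\frac{u(x)}{x^2}=\frac13\Big(x^{-3}\int_0^xs^2f(s)\,ds+\int_x^1s^{-1}f(s)\,ds\Big)+c_1+c_2x^{-3}.$$

The bracket lies in $H$ by Hardy's inequality, and $u\in H$ then forces $c_2=0$. So $u/x^2\in H$, and hence $u''\in H$. Thus $D_L\subset D_M$, and (L2) holds with $\gamma=3$.

An eigenfunction in $D_L$ would solve $-4u''+2u/x^2=\lambda u$. This equation has a regular singular point at $0$, with exponents $r=(1\pm\sqrt3)/2$. Every nonzero solution is therefore asymptotic to a nonzero multiple of $x^r$ for one of these values. Both are less than $3/2$, so $u/x^2\notin H$, a contradiction. Nonzero minimizers exist for $\mu>\lambda_1$ by theorem 3.1. □

Nothing is lost by the weak formulation. By theorem 3.1(iii), the original theorem can hold for all $\mu$ only if every weak eigenfunction lies in $D_L$. In that case the two notions of eigenfunction agree, and theorem 3.1 gives the original statement in full.
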